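# SMOOTH SELF-CONCORDANT BARRIERS OF NONNEGATIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask which bounded convex sets carry a smooth self-concordant barrier whose Hessian metric has nonnegative curvature. In the plane they are exactly the polygons. On a polygon with $m$ sides the barrier parameter $\nu$ must be at least $1/\sin^2(\pi/m)$, and this is the exact infimum for the regular polygon with $m\ge4$. In every dimension $n\ge2$, nonnegative Ricci curvature forces the set to be a polytope with at most $n!\,\omega_n\nu^{n/2}$ complete flags, where $\omega_n$ is the volume of the unit ball.

**KEYWORDS:** Self-concordant barriers, Hessian metrics, Nonnegative curvature, Descent methods.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge 2$, be a nonempty bounded open convex set, and consider the problem

$$\min_{x\in\Omega} f(x). \tag{1}$$

The Hessian of a self-concordant barrier makes $\Omega$ a complete Riemannian manifold, on which (1) is unconstrained. Suppose that this manifold has nonnegative sectional curvature, and that $f$ is $C^1$, is geodesically quasiconvex and has a minimizer. Then steepest descent with Armijo's rule converges to a stationary point; see Papa Quiroz et al (2008) and Souza, Santos and Cruz Neto.

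Both papers run their experiments on the hypercube with the flat metric $X^{-2}(I-X)^{-2}$, which is the Hessian of the barrier of Papa Quiroz and Oliveira (2007). This suggests a question. *Which other feasible sets have a barrier that meets the curvature hypothesis, and how large must its parameter be?*

The geometry of barrier metrics was studied by Nesterov and Todd (2002), who computed geodesics for several simple sets. With no condition on curvature, every $\Omega$ has a barrier with parameter $n$, by Lee and Yue (2021). Criscitiello et al (2026) obtain obstructions to good barriers from the curvature of an ambient manifold. Here the ambient space is Euclidean, and the curvature is that of the barrier itself.

The closest results concern the Hilbert metric, which is bi-Lipschitz equivalent to every barrier metric. Colbois and Verovic (2008) show that only polytopes have a Hilbert metric quasi-isometric to a normed space. Vernicos (2013) characterizes polytopes by volume growth, and Vernicos and Walsh (2021) relate this growth to the number of flags. Our obstructions adapt these ideas, and the qualitative fact that $\Omega$ must be a polytope can be deduced from them. Conversely, Bernig (2009) shows that the Hilbert metric of a polytope is bi-Lipschitz equivalent to Euclidean space. Such equivalences give neither a Hessian metric with curvature of one sign nor a sharp parameter.

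In this work we construct, on every convex polygon, a $C^\infty$ self-concordant barrier of nonnegative curvature. This completes the classification in the plane. We also prove that the infimum of the parameters of such barriers on the regular $m$-gon, $m\ge4$, is $1/\sin^2(\pi/m)$. Thus the curvature hypothesis raises the parameter from $2$ to about $m^2/\pi^2$. In dimension $n\ge3$ we obtain necessary conditions, but no classification.

Section 2 collects the known facts that we use. Section 3 contains the obstructions and the construction. Examples are given in Section 4.

## 2 Preliminaries

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For a function $\phi$ with positive definite Hessian, put $\|h\|^2=D^2\phi(x)[h,h]$. The distance of this Riemannian metric is denoted by $d$, and its curvature is called the curvature of $\phi$.

A *$\nu$-barrier* on $\Omega$ is a $C^\infty$ function $\phi$ with positive definite Hessian that tends to $+\infty$ at $\partial\Omega$ and satisfies

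$$|D^3\phi(x)[h,h,h]|\le2\|h\|^3,\qquad |D\phi(x)[h]|\le\sqrt\nu\,\|h\| \tag{2}$$

for all $x\in\Omega$ and $h\in\mathbb R^n$. We denote by $\nu_+(\Omega)$ the infimum of the $\nu$ for which $\Omega$ has a $\nu$-barrier of nonnegative sectional curvature. It is $+\infty$ if there is no such barrier.

The first result is contained in Theorems 4.1.5 and 4.2.4 of Nesterov (2004).

**Theorem 1** *Let $\phi$ be a $\nu$-barrier and $x\in\Omega$. Then $x+h\in\Omega$ whenever $\|h\|<1$, and $D\phi(x)[v-x]\le\nu$ for all $v\in\overline\Omega$.*

For the comparison theorems of Bishop–Gromov and Toponogov, see Petersen (2016).

**Theorem 2** *Let $M$ be a complete Riemannian manifold of dimension $n$.*

*(a) If the Ricci curvature is nonnegative, then $R^{-n}\operatorname{vol}B(x,R)$ is nonincreasing in $R$ and is at most $\omega_n$.*

*(b) If the sectional curvature is nonnegative, and two minimal geodesics of length $R$ leave one point with unit velocities $u$ and $u'$, then their endpoints are at distance at most $R\|u-u'\|$.*

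Finally, we need the planar case of the curvature formula for Hessian metrics; see Totaro (2004). Subscripts denote partial derivatives.

**Theorem 3** *In any affine coordinates on the plane, the Gaussian curvature of $\phi$ is $\mathcal K(\phi)/\big(4(\det D^2\phi)^2\big)$, where*

$$\mathcal K(\phi)=\phi_{11}(\phi_{122}^2-\phi_{112}\phi_{222})+\phi_{22}(\phi_{112}^2-\phi_{111}\phi_{122})+\phi_{12}(\phi_{111}\phi_{222}-\phi_{112}\phi_{122}). \tag{3}$$

An affine change of coordinates multiplies $\mathcal K$ by a positive constant.

A *complete flag* of an $n$-dimensional polytope is a chain of faces $F_0\subset\dots\subset F_{n-1}$ with $\dim F_i=i$.

## 3 Barriers of nonnegative curvature

We begin with the obstructions. In the next two lemmas $\phi$ is any $\nu$-barrier on $\Omega$, and $o\in\Omega$ is fixed.

**Lemma 1** *(a) If $\ell$ is affine and positive on $\Omega$, then $\|\operatorname{grad}\log\ell\|\le1$. In particular, the metric is complete.*

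*(b) There is a constant $C$ such that, for all $v\in\partial\Omega$ and $L\ge0$,*

$$d\big(o,\;v+e^{-L}(o-v)\big)\le\sqrt\nu\,L+C .$$

**Proof:**
Part (a). By Theorem 1, $\ell(x\pm h)>0$ when $\|h\|<1$. Hence $|D\ell[h]|\le\ell(x)\|h\|$ for all $h$. Now take $\ell$ vanishing at $v\in\partial\Omega$. It shows that the distance in (b) is at least $L$. So bounded sets stay away from $\partial\Omega$, and the metric is complete.

Part (b). Put $x(s)=v+e^{-s}(o-v)$ and $k(s)=D\phi(x(s))[v-x(s)]$. Then $\dot x=v-x$, so $k'=\|\dot x\|^2-k$. Theorem 1 gives $k\le\nu$. Therefore

$$\int_0^L\|\dot x\|^2ds=k(L)-k(0)+\int_0^Lk\,ds\le\nu L+C_0,$$

with $C_0>0$ independent of $v$. By the Cauchy–Schwarz inequality, the length of the path is at most $\sqrt{L(\nu L+C_0)}\le\sqrt\nu L+C_0/(2\sqrt\nu)$. ■

The next lemma is a version, for barriers and exposed points, of an estimate of Karlsson and Noskov (2002). Its use in a packing argument follows Foertsch and Karlsson (2005) and Colbois and Verovic (2008).

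**Lemma 2** *Let $v_1,\dots,v_k$ be distinct exposed points of $\overline\Omega$. There is a constant $C$ such that, for every large $R$, there exist $x_1,\dots,x_k\in\Omega$ with*

$$d(o,x_i)=R,\qquad d(x_i,x_j)\ge\frac{2R}{\sqrt\nu}-C\quad(i\ne j).$$

**Proof:**
Choose affine functions $\ell_i$ with $\ell_i(v_i)=0$, $\ell_i(o)=1$ and $\ell_i>0$ on $\overline\Omega\setminus\{v_i\}$. By compactness there is $\eta>0$ such that $\max\{\ell_i,\ell_j\}\ge\eta$ on $\overline\Omega$ for $i\ne j$.

Choose $x_i$ on the segment from $o$ to $v_i$ with $d(o,x_i)=R$. Lemma 1(b) gives

$$-\log\ell_i(x_i)\ge R/\sqrt\nu-O(1).$$

For large $R$ we thus have $\ell_i<\ell_j$ at $x_i$ and $\ell_j<\ell_i$ at $x_j$. Every path from $x_i$ to $x_j$ contains a point where $\ell_i=\ell_j\ge\eta$. Apply Lemma 1(a) to $\ell_i$ before this point and to $\ell_j$ after it. The length of the path is at least

$$2\log\eta-\log\ell_i(x_i)-\log\ell_j(x_j)\ge 2R/\sqrt\nu-O(1).\qquad ■$$

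**Proposition 1** *Suppose that $\Omega$ has a $\nu$-barrier of nonnegative Ricci curvature.*

*(a) $\overline\Omega$ is a polytope with at most $n!\,\omega_n\nu^{n/2}$ complete flags.*

*(b) If the sectional curvature is nonnegative and $\overline\Omega$ has $m$ vertices, then the unit sphere of $\mathbb R^n$ contains $m$ points at mutual Euclidean distances at least $2/\sqrt\nu$.*

**Proof:**
Part (a). Take $k$ exposed points and the points $x_i$ of Lemma 2. Put $a=R/\sqrt\nu-C/2$. The open balls $B(x_i,a)$ are disjoint and lie in $B(o,R+a)$, which lies in each $B(x_i,2R+a)$. Theorem 2(a) gives

$$\operatorname{vol}B(x_i,a)\ge\Big(\frac a{2R+a}\Big)^n\operatorname{vol}B(o,R+a).$$

Summing and letting $R\to\infty$, we get $k\le(1+2\sqrt\nu)^n$. Exposed points are dense among extreme points, by Straszewicz's theorem. Hence $\overline\Omega$ is a polytope.

Given a complete flag, let $y_i$ be the barycenter of $F_i$, and let $y_n=o$. The simplices $[y_0,\dots,y_n]$ of different flags have disjoint interiors. For $0\le i<n$, choose an affine $\ell_i$ that is nonnegative on $\overline\Omega$, vanishes there exactly on $F_i$, and has $\ell_i(o)=1$. In the barycentric coordinates $\lambda_j$ of the simplex,

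$$\ell_i=\sum_{j>i}\ell_i(y_j)\lambda_j,\qquad \ell_{n-1}=\lambda_n .$$

This system is triangular with positive diagonal, so the $\ell_i$ are affine coordinates. Solving it shows that, for a small fixed $\eta>0$, the set

$$A_L=\{\ell_0\le\eta,\quad \ell_{i+1}\le\eta\,\ell_i\ \ (0\le i\le n-2),\quad \ell_{n-1}\ge e^{-L}\}$$

lies in the interior of the simplex. Since $\lambda_n\ge e^{-L}$ on $A_L$, Lemma 1(b) places $A_L$ within distance $\sqrt\nu L+C$ of $o$.

In the coordinates $-\log\ell_i$, the set $A_L$ has Lebesgue measure $(L+n\log\eta)^n/n!$ for large $L$. These coordinates have gradients of norm at most $1$. By Hadamard's inequality, the Riemannian volume of $A_L$ is at least that measure. If $\mathcal F$ is the number of complete flags, Theorem 2(a) yields

$$\mathcal F\,\frac{(L+n\log\eta)^n}{n!}\le\omega_n(\sqrt\nu L+C)^n .$$

Now let $L\to\infty$.

Part (b). Apply Lemma 2 to the vertices, and let $u_i$ be the unit initial velocity of a minimal geodesic from $o$ to $x_i$. Theorem 2(b) gives $\|u_i-u_j\|\ge2/\sqrt\nu-C/R$. Let $R\to\infty$ along a sequence on which all the $u_i$ converge. ■

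We turn to the construction. From now on $\overline\Omega$ is a convex polygon, and $\delta\in(0,1)$ is fixed. We first write down a piecewise smooth function whose curvature is strictly positive along the open segments where it fails to be smooth. We then use this margin to smooth it.

Choose $b\in C^\infty(-\infty,1)$ such that

$$b(t)=1\ \ (t\le0),\qquad b(t)=1+e^{-1/t}\ \ (t>0\text{ small}),\qquad b(t)=(1-t)^{-2}\ \ (t\ge\tfrac12),$$

$$0<b'\le2(1+\delta)\,b^{3/2}\quad\text{and}\quad b\le(1-t)^{-2}\qquad\text{on }(0,1). \tag{4}$$

To obtain $b$, prescribe $k=-(b^{-1/2})'$. It is given near $0$, where it tends to $0$, and it equals $1$ on $[\frac12,1)$. Complete it so that $0<k\le1+\delta$, $\int_0^{1/2}k=\frac12$, and $k-1$ changes sign only once.

Let $\gamma$ vanish on $(-\infty,0]$ and satisfy $\gamma''=b-1$. Then $\gamma(t)\to+\infty$ as $t\to1$. Moreover,

$$0\le B(t):=t+\gamma'(t)\le\frac t{1-t}\le\sqrt{b(t)}\qquad(0\le t<1). \tag{5}$$

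Write $\Omega=\{x:\langle n_i,x\rangle<h_i\text{ for all }i\}$, where the $n_i$ are the unit outer normals of the sides. Put

$$r(x)=1+\max_i\big(\langle n_i,x\rangle-h_i\big),\qquad P_0=\{r\le0\}.$$

Thus $\Omega=\{r<1\}$. Barriers and their curvature are affinely invariant. So we may dilate $\Omega$ and assume that every $n_i$ is the normal of a side of $P_0$.

Let $z$ be a vertex of $P_0$, with exterior angle $2\alpha_z\in(0,\pi)$. Let $e$ be the unit vector that bisects its normal cone, and let $e^\perp$ be a unit vector orthogonal to $e$. We call $z+[0,\infty)e$ the *ray* of $z$. On $\{r>0\}$, the function $r$ is locally affine off the rays.

Fix $\kappa>1$. Dropping the index $z$, define

$$t=\cos\alpha\,\langle x-z,e\rangle,\qquad \xi=\langle x-z,e^\perp\rangle,$$

$$p=\sin\alpha,\qquad q=\kappa\,\frac{\cos^2\alpha}{\sin\alpha},\qquad c=\frac pq=\frac{\tan^2\alpha}{\kappa},\qquad s=t-q|\xi| .$$

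The sector $S_z=\{s>0\}$ has half-angle $\arctan(\kappa^{-1}\tan\alpha)<\alpha$. Hence it lies inside the normal cone placed at $z$, and different sectors have disjoint closures. In that cone, and also near $z$, we have $r=t+p|\xi|$. We set

$$\phi_0(x)=\tfrac12|x|^2+\gamma(r(x))+\sum_zc_z\,\gamma(s_z(x)). \tag{6}$$

This function is $C^\infty$ off the rays, and $D^2\phi_0\ge I$ there. Put

$$\rho=\max_{P_0}|x|,\qquad \Lambda=\max\{1,\max_z\cot\alpha_z\},\qquad N=\rho+\max_z\sec\alpha_z .$$

**Lemma 3** *(a) The curvature of $\phi_0$ vanishes at its smooth points outside the sectors. On each half of $S_z\cap\Omega$, $\mathcal K(\phi_0)$ is a positive constant times $b'(r)b'(s)$.*

*(b) If $\kappa$ is close enough to $1$, then off the rays*

$$|D^3\phi_0[h,h,h]|\le2(1+2\delta)\Lambda\|h\|^3,\qquad |D\phi_0[h]|\le(N+\delta)\|h\| .$$

**Proof:**
Part (a). Outside the closed sectors, $\phi_0$ is locally a sum of two functions of one orthogonal coordinate each, so (3) vanishes. This extends by continuity to the smooth points of their boundaries.

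On a half of $S_z$, the functions $r$ and $s$ are affine coordinates, and

$$\langle\nabla r,\nabla s\rangle=\cos^2\alpha-pq=(1-\kappa)\cos^2\alpha<0 .$$

In these coordinates the Hessian of $\frac12|x|^2$ is the inverse of the Gram matrix of $\nabla r,\nabla s$. Its off-diagonal entry $\mu$ is therefore positive. The other terms of (6) depend on one coordinate each. Hence $(\phi_0)_{rs}=\mu$, and all mixed third derivatives vanish. Formula (3) gives $\mathcal K(\phi_0)=\mu c\,b'(r)b'(s)$.

Part (b). Below, $o(1)$ refers to $\kappa\to1$ and is uniform in $x\in\Omega$. We use $|h|\le\|h\|$ throughout.

On a half of $S_z$, write $h_r=\langle\nabla r,h\rangle$ and $h_s=\langle\nabla s,h\rangle$, and set

$$Q(h,h')=\langle h,h'\rangle-h_rh'_r-c\,h_sh'_s,\qquad \|h\|_*^2=b(r)h_r^2+c\,b(s)h_s^2 .$$

For $\kappa=1$ the vectors $\nabla r$ and $\sqrt c\,\nabla s$ are orthonormal, so $Q=o(1)$. Since $\|h\|^2=\|h\|_*^2+Q(h,h)$, we get $\|h\|_*\le(1+o(1))\|h\|$. By (4),

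$$|D^3\phi_0[h,h,h]|=|b'(r)h_r^3+c\,b'(s)h_s^3|\le2(1+\delta)\max\{1,c^{-1/2}\}\|h\|_*^3 ,$$

and $c^{-1/2}\to\cot\alpha$. Also

$$D\phi_0[h]=\langle z,h\rangle+Q(x-z,h)+B(r)h_r+c\,B(s)h_s .$$

By (5), its absolute value is at most $(\rho+o(1))|h|+\sqrt{1+c}\,\|h\|_*$, and $\sqrt{1+c}\le\sec\alpha$. This proves both estimates in the sectors.

Next let $x$ lie outside the sectors, with $r(x)>0$ and $\nabla r=n_i$. Then $\|h\|^2\ge b(r)h_r^2$, so the first estimate follows from (4). The sectors approach the normal cones as $\kappa\to1$. Hence $x-rn_i$ is within $o(1)$ of $P_0$. Since $\nabla\phi_0=(x-rn_i)+B(r)n_i$, we obtain $|D\phi_0[h]|\le(\rho+1+o(1))\|h\|$.

On $P_0$ we have $\phi_0=\frac12|x|^2$, and both estimates are clear. ■

Fix $\kappa>1$ as in Lemma 3(b).

**Lemma 4** *There is $\phi\in C^\infty(\Omega)$ with positive definite Hessian and nonnegative curvature that tends to $+\infty$ at $\partial\Omega$ and satisfies*

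$$|D^3\phi[h,h,h]|\le2(1+5\delta)\Lambda\|h\|^3,\qquad |D\phi[h]|\le(N+2\delta)\|h\| . \tag{7}$$

**Proof:**
We modify $\phi_0$ separately in each sector, using the coordinates $(t,\xi)$.

*Step 1: the singularity along a ray.* Let

$$U=\big\{(t,\xi):\ \max\{p,q\}\,|\xi|<\min\{t,1-t\}\big\}\subset S_z\cap\Omega .$$

On $U$ we have $\phi_0=\frac12|x|^2+G(t,|\xi|)$, where

$$G(t,\xi)=\gamma(t+p\xi)+c\,\gamma(t-q\xi)$$

is smooth. Since $p=cq$, we have $G_\xi(t,0)=0$. Therefore $G=E+\xi^3\Psi$, with $E$ and $\Psi$ smooth and even in $\xi$, and

$$\phi_0=\tfrac12|x|^2+E+|\xi|^3\Psi .$$

So $\phi_0$ is $C^2$ on $U$. Its two one-sided third derivatives $T^\pm(t)$ at $(t,0)$ differ only in the $\xi\xi\xi$ component.

On the ray, $(\phi_0)_{t\xi}=0$ and $T^\pm_{tt\xi}=0$. The coefficient of $\phi_{222}$ in (3) is $\phi_{12}\phi_{111}-\phi_{11}\phi_{112}$, so it vanishes there. Consequently, (3) evaluated at the Hessian $D^2\phi_0(t,0)$ and the cubic form

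$$T_\lambda(t)=\tfrac{1+\lambda}2\,T^+(t)+\tfrac{1-\lambda}2\,T^-(t)$$

does not depend on $\lambda\in\mathbb R$. By Lemma 3(a), its value is $c_0\,b'(t)^2$ for a constant $c_0>0$.

*Step 2: the modification.* Choose a smooth even function $g$ that vanishes near $0$, equals $|u|^3$ for $|u|\ge1$, and has $|g'''|\le6(1+\delta)$. The standard logarithmic cutoff provides one. Take $g(u)=|u|^3\chi(\varepsilon\log|u|)$, where $\chi$ rises smoothly from $0$ on $(-\infty,-1]$ to $1$ on $[0,\infty)$, and $\varepsilon$ is small.

Let $\zeta_j(t)=\zeta\big(\log\frac t{1-t}-j\big)$, $j\in\mathbb Z$, be a smooth partition of unity on $(0,1)$, with $\zeta\ge0$ compactly supported. Given widths $w_j>0$, put $g_j(\xi)=w_j^3g(\xi/w_j)$ and define on $U$

$$\phi=\tfrac12|x|^2+E+\Psi\sum_j\zeta_j(t)\,g_j(\xi). \tag{8}$$

This function is smooth on $U$. It equals $\phi_0$ outside $V=\bigcup_j\operatorname{supp}\zeta_j\times[-w_j,w_j]$.

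For $0\le i\le3$ we have $|g_j^{(i)}(\xi)|\le12|\xi|^{3-i}$, whatever the widths. The Leibniz rule gives

$$D^i\phi(t,\xi)=D^i\phi_0(t,0)+O(|\xi|)\ \ (i\le2),\qquad D^3\phi(t,\xi)=T_\lambda(t)+O(|\xi|), \tag{9}$$

where $\lambda=\frac16\sum_j\zeta_j(t)g_j'''(\xi)$, so that $|\lambda|\le1+\delta$. The constants in (9) are locally uniform in $t\in(0,1)$ and *independent of the widths*.

By Lemma 3(b), in the norm of $\phi_0$ at $(t,0)$,

$$|T_\lambda[h,h,h]|\le2(1+\delta)(1+2\delta)\Lambda\|h\|^3,$$

and $(1+\delta)(1+2\delta)<1+5\delta$. Combining this with Step 1 and (9), we find a neighborhood $W\subset U$ of $(0,1)\times\{0\}$, independent of the widths, on which

$$D^2\phi>0,\qquad\mathcal K(\phi)>0,\qquad|\phi-\phi_0|\le1,\qquad\text{and (7) holds.} \tag{10}$$

*Step 3: the size of $W$ near $z$.* We claim that $W$ can be chosen to contain $\{0<t\le t_0,\ |\xi|\le t^3\}$ for some $t_0>0$.

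For small $t$ we have $\gamma'''(t)=b'(t)=t^{-2}e^{-1/t}$. Thus

$$\gamma^{(3+i)}\big(t+O(t^3)\big)=O\big(t^{-2i}b'(t)\big)\qquad(i\ge0).$$

By Taylor's formula with integral remainder, $\Psi$ is a fixed weighted integral of $G_{\xi\xi\xi}(t,u\xi)$ over $u\in[-1,1]$. Also $\zeta_j^{(i)}=O(t^{-i})$. Hence, for $|\xi|\le t^3$,

$$D^{3+i}E=O\big(t^{-2i}b'(t)\big),\qquad D^i(\zeta_j\Psi)=O\big(t^{-2i}b'(t)\big). \tag{11}$$

So the error for $D^3\phi$ in (9) is a bounded number of terms $O\big((|\xi|t^{-2})^ib'(t)\big)$ with $1\le i\le3$. It is therefore $O(t\,b'(t))$. The errors for the lower derivatives are $O(t^3)$. Since $T_\lambda=O(b'(t))$ and the Hessian is bounded near $z$, Step 1 gives

$$\mathcal K(\phi)=b'(t)^2\big(c_0+O(t)\big),$$

which is positive for small $t$. The remaining conditions in (10) hold for small $t$ because they have a fixed margin on the ray and the errors tend to zero. This proves the claim.

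*Step 4: choice of the widths.* Choose the $w_j$ so that $V\subset W$, taking $w_j=(\min\operatorname{supp}\zeta_j)^3$ for all sufficiently negative $j$. Step 3 allows this. Do the same in every sector, and put $\phi=\phi_0$ elsewhere. Then $\phi$ is smooth on $\Omega$, except possibly at the vertices of $P_0$.

Near such a vertex $z$, the width $w_j$ is comparable to $t^3$ on $\operatorname{supp}\zeta_j$. By (8) and (11), each derivative of $\phi-\frac12|x|^2$ is bounded on $V$ by a power of $1/t$ times $e^{-1/t}$. Off $V$, these derivatives are those of $\gamma(r)+c\gamma(s)$, and $\gamma$ vanishes to infinite order at $0$. Thus $\phi-\frac12|x|^2$ and all its derivatives tend to $0$ at $z$, so $\phi$ is $C^\infty$ there, with $D^2\phi(z)=I$.

Nonnegative curvature and (7) follow from (10) on $V$, from Lemma 3 off $V$, and by continuity at the vertices of $P_0$. Finally, $\phi\ge\gamma(r)-1$, which tends to $+\infty$ at $\partial\Omega$. ■

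**Proposition 2** *For every convex polygon, $\nu_+(\Omega)\le\Lambda^2N^2$.*

**Proof:**
Let $\phi$ be given by Lemma 4, and put $A=(1+5\delta)\Lambda$. By (7), the function $A^2\phi$ satisfies (2) with $\nu=A^2(N+2\delta)^2$. Scaling preserves the sign of the curvature. Now let $\delta\to0$. ■

The two propositions together give the main result.

**Theorem 4** *A nonempty bounded open convex set $\Omega\subset\mathbb R^2$ has a $C^\infty$ self-concordant barrier of nonnegative curvature if and only if $\overline\Omega$ is a polygon. If the polygon has $m$ sides, then*

$$\nu_+(\Omega)\ge\frac1{\sin^2(\pi/m)},$$

*with equality when it is regular and $m\ge4$.*

**Proof:**
The equivalence follows from Propositions 1(a) and 2. Among any $m$ points of the unit circle, two are at distance at most $2\sin(\pi/m)$. So Proposition 1(b) gives the lower bound.

Let the polygon be regular. Center it at the origin and give it inradius $1+\varepsilon$. Then $P_0$ is the regular $m$-gon of inradius $\varepsilon$, so $\rho\to0$ as $\varepsilon\to0$. All the $\alpha_z$ equal $\pi/m$, and $\Lambda=\cot(\pi/m)$ because $m\ge4$. Proposition 2 and affine invariance give

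$$\nu_+(\Omega)\le\cot^2(\pi/m)\sec^2(\pi/m)=\frac1{\sin^2(\pi/m)}.\qquad ■$$

## 4 Examples

Table 1 lists the values given by Theorem 4. Each of these polygons has a $2$-barrier if curvature is unrestricted. The square, used in the experiments of Souza, Santos and Cruz Neto, is the last regular polygon for which the curvature hypothesis is compatible with that value.

Table 1: Regular polygons

| Sides $m$ | 4 | 5 | 6 | 8 | 12 |
|---|---|---|---|---|---|
| $\nu_+$ | $2$ | $2+2/\sqrt5$ | $4$ | $4+2\sqrt2$ | $8+4\sqrt3$ |

The lower bound also shows that familiar barriers cannot replace the construction. The universal barrier has parameter $2$ in the plane. Hence it has negative curvature somewhere on every planar convex body that is neither a triangle nor a quadrilateral. The logarithmic barrier of an $m$-gon has parameter at most $m$, so it has negative curvature somewhere whenever $m\ge10$.

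In higher dimensions, sums of barriers give product metrics. Thus every product of polygons and intervals has a smooth barrier of nonnegative sectional curvature. By Proposition 1(a), a Euclidean ball has none.

The permutahedron of dimension $n$ has $(n+1)!\,n!$ complete flags. Since $\omega_n^{2/n}\le2\pi e/n$, any barrier of nonnegative Ricci curvature on it has

$$\nu\ge\Big(\frac{(n+1)!}{\omega_n}\Big)^{2/n}\ge\frac{n^3}{2\pi e^3},$$

although parameter $n$ is available without the curvature condition.

## 5 Final remarks

We have determined the bounded planar convex sets on which a smooth self-concordant barrier can satisfy the curvature hypothesis of the descent theory. They are the polygons, and on the regular $m$-gon, $m\ge4$, the infimum of the parameter is $1/\sin^2(\pi/m)$. We have not determined $\nu_+$ for general polygons, and we give no closed formula for the geodesics of the new metrics. In dimension $n\ge3$ only polytopes can occur, but we do not know which ones do.

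## References

Bernig, A. (2009), Hilbert geometry of polytopes, *Archiv der Mathematik*, 92, 314-324.

Colbois, B. and Verovic, P. (2008), Hilbert domains quasi-isometric to normed vector spaces, arXiv:0804.1619.

Criscitiello, C., Nieuwboer, H. and Walter, M. (2026), Negative curvature obstructs the existence of good barriers for interior-point methods, arXiv:2604.07319.

Foertsch, T. and Karlsson, A. (2005), Hilbert metrics and Minkowski norms, *Journal of Geometry*, 83, 22-31.

Karlsson, A. and Noskov, G. (2002), The Hilbert metric and Gromov hyperbolicity, *L'Enseignement Mathématique*, 48, 73-89.

Lee, Y. T. and Yue, M.-C. (2021), Universal barrier is $n$-self-concordant, *Mathematics of Operations Research*, 46, 1129-1148.

Nesterov, Yu., *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

Nesterov, Yu. and Todd, M. J. (2002), On the Riemannian geometry defined by self-concordant barriers and interior-point methods, *Foundations of Computational Mathematics*, 2, 333-361.

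Papa Quiroz, E. A. and Oliveira, P. R. (2007), New self-concordant barrier for the hypercube, *J. Optim. Theory Appl.*, 135, 475-490.

Papa Quiroz, E. A., Quispe, E. M. and Oliveira, P. R. (2008), Steepest descent method with a generalized Armijo search for quasiconvex functions on Riemannian manifolds, *J. Math. Anal. Appl.*, 341, 467-477.

Petersen, P., *Riemannian Geometry*, 3rd edition, Springer, 2016.

Souza, S. S., Santos, P. S. M. and Cruz Neto, J. X., A descent algorithm for quasiconvex optimization over Riemannian manifold, Universidade Federal do Piauí.

Totaro, B. (2004), The curvature of a Hessian metric, *International Journal of Mathematics*, 15, 369-391.

Vernicos, C. (2013), Asymptotic volume in Hilbert geometries, *Indiana University Mathematics Journal*, 62, 1431-1441.

Vernicos, C. and Walsh, C. (2021), Flag-approximability of convex bodies and volume growth of Hilbert geometries, *Annales Scientifiques de l'École Normale Supérieure*, 54, 1297-1314.
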